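# The Frequentist Regret of Bayes-Optimal Offline Reinforcement Learning in Recoverable MDPs

Claude

*Autonomous unpublished manuscript*

## Summary

A Bayes-optimal policy trained offline keeps learning after it is deployed. We determine how well this works in the true environment when mistakes are recoverable, meaning that every model's optimal value function has bounded span. Under an ordinary prior, the policy competes with covered policies up to an exploration cost. Under the best prior on the model class, its worst-case regret is the geometric mean of the horizon and the minimax regret, up to logarithmic and span factors.

## Contribution(s)

1. In Section 5.1 we lower bound the true return of the exact Bayes-optimal policy for any prior on recoverable MDPs. The loss grows at most linearly with the information that the posterior lacks.

   **Context:** The bound of Fellows et al. (2026) is vacuous once the information loss over a deployment reaches one nat. A direct change of measure is exponential in the missing information (Hutter, 2002).

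2. In Section 5.2 we give an offline value certificate and a single-policy coverage guarantee, for a uniform prior on a finite recoverable class containing the truth.

   **Context:** Frequentist guarantees of this type usually rely on pessimism (Uehara and Sun, 2022). Ours pays an additive exploration cost.

3. In Section 5.3 we show that an optimistic prior gives regret $\tilde O(\sqrt{TB})$ in recoverable classes with no coverage, ignoring span and complexity factors. Here $T$ is the horizon and $B$ the minimax regret. On some classes, no full-support prior on the class does better.

   **Context:** Optimistic priors are known for posterior sampling (Zhang, 2022). To our knowledge, this is the first such guarantee for exact Bayes-optimal policies on general classes that is logarithmic in the class size.

## Abstract

Bayesian offline reinforcement learning deploys the Bayes-optimal policy of a posterior over world models. Existing frequentist analysis treats the case where the posterior is already accurate for every policy, so that little remains to be learned at deployment. We analyse the case where much remains, for discounted MDPs whose optimal values have span at most $D$. Let $T$ be the effective horizon and let $B\ge1$ bound the minimax regret of a finite class $\Theta$ containing the truth.

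With a uniform prior and $N$ independent transitions, the Bayes-optimal policy competes with every policy of concentrability $C$ up to
$$O\big((1+D)\,T\sqrt{C\Lambda/N}+B\Lambda+(1+D)\sqrt{T\Lambda}\big),$$
where $\Lambda$ is logarithmic in $|\Theta|$ and the confidence level. With a prior tilted towards models of high optimal value, its expected regret is $\tilde O(\sqrt{T(B+D^2)\Lambda})$ under any data collection. Conversely, there are one-state classes of size polynomial in $T$ on which every full-support prior has regret $\Omega(\sqrt{TB})$ under some data distribution. Thus, when the minimax regret is $\sqrt T$, the best exponent that Bayes-optimal policies can guarantee in general, with a prior on the class, is $3/4$.

## 1 Introduction

Fellows et al. (2026) propose a fully offline pipeline, SOReL. It infers a posterior over dynamics, trains a history-dependent policy to be Bayes-optimal for it, and predicts that policy's return. They bound the true regret by
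$$2T\sup_\pi\sqrt{1-\exp(-T\,\mathcal I_N^\pi)},\tag{1}$$
where rewards lie in $[0,1]$ and $\mathcal I_N^\pi$ is the posterior information loss (PIL) along policy $\pi$. The bound is informative only when whole trajectories can already be predicted under every policy. Yet the reason to deploy a policy with memory is that they cannot. This leaves two questions.

**Question I: does the Bayes-optimal policy perform well under partial coverage, and can this be verified offline?** The policy is not pessimistic, so it tries actions that the data do not support. The hope is that it corrects itself quickly.

**Question II: how close to minimax can a Bayes-optimal policy be?** The prior is chosen before the data distribution is known, so it has to work whichever models the data eliminate.

The difficulty is that the policy is defined only as the maximiser of an average, in which the true model may have exponentially small weight. Dividing the Bayes regret by that weight gives nothing useful.

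Our approach uses the fact that the policy is also optimal after every history. Its *remaining* Bayes regret therefore never exceeds $B$. Exploration uses up this remaining regret, and only surprising observations can replenish it. We show that each nat of surprise buys at most $2B$ of further exploration. The total surprise is logarithmic in the weight of the true model, so the exponential factor becomes a linear one.

This answers **Question I** for recoverable MDPs. Up to an exploration cost, the Bayes-optimal policy earns the lowest *optimal* value among plausible models. If the data cover a good policy, then every plausible model has a high optimal value.

For **Question II**, the remaining danger is that the policy settles for a plausible model that is worse than the truth. An optimistic prior prevents this, but each optimistic belief can cost $B$ to refute. Balancing the two effects gives $\sqrt{TB}$, and we prove that this trade-off cannot be avoided.

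## 2 Preliminaries

Spaces are standard Borel, kernels have jointly measurable densities, and the value functions and suprema below are assumed measurable. Logarithms are natural.

### 2.1 Offline Reinforcement Learning

The true MDP has a known initial distribution, rewards in $[0,1]$, and an unknown kernel $P^\star(s,a)$ over the reward and next state. The discount is $\gamma$, and $T=1/(1-\gamma)\ge2$. Policies may depend on the whole history $h_t$, and deployment is a single trajectory.

We write $J^\pi$ for the true expected discounted return and $J^\star=\sup_\pi J^\pi$. The normalised discounted state-action occupancy of $\pi$ in the true MDP is $\rho_\pi$.

The dataset $\mathcal D_N$ holds $N$ transitions. Each pair $(s_i,a_i)$ is chosen by an arbitrary, possibly adaptive, rule, and its outcome is then drawn from $P^\star(s_i,a_i)$. When the transitions are independent with $(s_i,a_i)\sim\mu$, the concentrability of $\pi$ is $C_\pi=\|d\rho_\pi/d\mu\|_\infty$.

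## 3 Related Work

### 3.1 Model-Based Offline RL

Pessimism gives frequentist guarantees under single-policy coverage (Rashidinejad et al., 2021; Uehara and Sun, 2022), and needs no recoverability. Ghosh et al. (2022) and Ni et al. (2026) argue for adaptive Bayesian policies. The partial-coverage bounds for Bayesian methods in Uehara and Sun (2022) and Ni et al. (2026) involve averages over models. Xiong et al. (2026) extend the PIL analysis to several agents, and require coverage of both the optimal and the Bayes-optimal policy. Our guarantees hold at a fixed true model and need no coverage of the Bayes-optimal policy.

### 3.2 Frequentist Behaviour of Bayesian Policies

Hutter (2002) shows that Bayes-optimal policies are self-optimising whenever some policy is, losing the reciprocal of the prior weight. They can fail to explore (Kolter and Ng, 2009; Leike and Hutter, 2015). Lattimore (2016) proves frequentist bounds for a Gittins index strategy in bandits. Simchowitz et al. (2021) treat priors that are close in total variation.

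Biasing towards models of high value is due to Kumar and Becker (1982). Zhang (2022) and Agarwal and Zhang (2022) use exponential tilts of this kind for posterior sampling, and we borrow that idea. Foster et al. (2021) and Xu and Zeevi (2023) use Bayesian reasoning to design new frequentist algorithms. Here the algorithm is fixed to be the Bayes rule.

Our key lemma combines the idea behind Khasminskii's (1959) lemma with a change of measure. Our information loss is a version of the index of resolvability (Barron, 1999).

## 4 Bayesian Offline RL

### 4.1 The Posterior and Its Bayes-Optimal Policy

Each $\theta\in\Theta$ specifies a kernel $P_\theta$ with rewards in $[0,1]$. Its value functions are $V^\pi_\theta$ and $V^\star_\theta$, and its optimal return from the initial distribution is $J^\star(\theta)$.

A prior $w$ and the likelihood $\prod_iP_\theta(r_i,s_i'\mid s_i,a_i)$ give the offline posterior $p_0$. After $t$ deployment steps the posterior is $p_t$.

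A policy is *Bayes-optimal* if its continuation maximises $\mathbb E_{\theta\sim p_t}V^\pi_\theta(h_t)$ after almost every history under the posterior predictive law (Duff, 2002). On countable spaces, any policy that is optimal at time zero has this property. We write $J^{\rm Bayes}$ for its true return. All results hold for every Bayes-optimal policy.

### 4.2 Recoverability and the Cost of Learning

**Assumption 1 (recoverability).** For every $\theta\in\Theta$, $\ \sup_sV^\star_\theta(s)-\inf_sV^\star_\theta(s)\le D$. We set $\sigma=1+2D$.

This holds when every model has diameter at most $D$. For bandits, $D=0$.

The cost of learning in a class $\Theta'$ is its worst Bayes regret,
$$B(\Theta')=\sup_{s}\ \sup_{p\text{ on }\Theta'}\ \inf_\pi\ \mathbb E_{\theta\sim p}\big[V^\star_\theta(s)-V^\pi_\theta(s)\big].$$
This is at most the minimax regret, so a worst-case guarantee for *any* online algorithm bounds it. Throughout, $B$ is any number with $B\ge\max\{1,B(\Theta)\}$.

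## 5 Regret Analysis

All proofs are in Appendix A.

### 5.1 The Adaptive Information Loss

Let $\varepsilon_\theta=\sup_{s,a}\mathrm{KL}(P^\star(s,a)\|P_\theta(s,a))$. We define the *adaptive information loss*
$$\mathcal L_N=\inf_Q\Big\{\mathrm{KL}(Q\|p_0)+T\,\mathbb E_{\theta\sim Q}[\varepsilon_\theta]\Big\}.$$
The choice $Q=p_0$ gives $T$ times a worst-case version of the PIL. The infimum gives credit for learning during deployment. If the truth is an atom $\theta^\star$ of $p_0$, then $\mathcal L_N\le\log(1/p_0(\theta^\star))$ for every horizon.

We also define
$$\mathcal J_N(\ell)=\sup_{\beta>0}\ -\frac1\beta\Big(\log\mathbb E_{\theta\sim p_0}e^{-\beta J^\star(\theta)}+\ell\Big).$$
This is the entropic value-at-risk (Ahmadi-Javid, 2012) of the optimal return at level $e^{-\ell}$. It is a soft minimum of $J^\star(\theta)$ over plausible models.

**Theorem 1.** *Under Assumption 1, for any prior and any dataset with $\mathcal L_N<\infty$,*
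$$J^{\rm Bayes}\ \ge\ \mathcal J_N(\mathcal L_N)-2B(1+\mathcal L_N)-\sigma\sqrt{T\mathcal L_N/2}.\tag{2}$$
*Moreover, fix a policy $\pi$ and let $I_\pi(\theta)=\mathbb E_{\rho_\pi}\mathrm{KL}(P^\star\|P_\theta)$. If $\iota>0$ satisfies $\mathbb E_{p_0}e^{I_\pi(\theta)/\iota}\le e$, then*
$$\mathcal J_N(\mathcal L_N)\ \ge\ J^\pi-\sigma T\sqrt{\iota(1+\mathcal L_N)/2}.\tag{3}$$

The PIL is the posterior mean of $I_\pi$, and $\iota$ is its exponential-moment counterpart. Only the comparator appears in (3), whereas (1) takes a supremum over policies.

The order of optimisation in (2) is also informative. Pessimism secures $\max_\pi\min_\theta$ of the return over plausible models. Up to its exploration cost, the Bayes-optimal policy secures the larger quantity $\min_\theta\max_\pi$.

Recoverability cannot simply be dropped. Suppose a safe action pays $0$ once and then $1$ forever. A shortcut pays $1$ forever, except in a model of weight $T^{-2}$, where it pays $1$ once and then nothing. Here $B=1$ and both models have optimal return at least $T-1$. The Bayes-optimal policy takes the shortcut. In the second model it earns $1$, although $\mathcal L_N\le2\log T$.

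### 5.2 Partial Coverage without Pessimism

For a data distribution $\mu$, define the squared Hellinger distance
$$\mathsf H^2(\theta)=1-\mathbb E_{(s,a)\sim\mu}\int\sqrt{dP^\star(s,a)\,dP_\theta(s,a)}.$$

**Theorem 2.** *Let $\Theta$ be finite, contain the truth and satisfy Assumption 1. Use the uniform prior, fix $\delta\in(0,1/2)$, and set $\Lambda=\log(|\Theta|/\delta)$.*

*(a) Under any data collection, with probability at least $1-\delta$,*
$$J^{\rm Bayes}\ge\mathcal J_N(\Lambda)-2B(1+\Lambda)-\sigma\sqrt{T\Lambda/2}.\tag{4}$$

*(b) Suppose the transitions are independent with inputs drawn from $\mu$. Let $\Theta_N=\{\theta:N\mathsf H^2(\theta)\le\Lambda+2\log T\}$ and $B_N=1+B(\Theta_N)$. With probability at least $1-2\delta$, every policy $\pi$ satisfies both $\mathcal J_N(\Lambda)\ge J^\pi-2\sigma T\sqrt{C_\pi\Lambda/N}$ and*
$$J^\pi-J^{\rm Bayes}\le2\sigma T\sqrt{\frac{C_\pi\Lambda}{N}}+2B_N(1+\Lambda)+\sigma\sqrt{T\Lambda/2}+\sigma .\tag{5}$$

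The first term of (5) depends on coverage, class size and sample size as in the guarantees for pessimism. The exploration cost involves only the models that the data cannot rule out. If $B_N=\tilde O(\sqrt T)$, the last three terms amount to $\tilde O(T^{-1/2})$ per step. In long recoverable deployments, adaptation therefore does the work of pessimism.

### 5.3 The Price of Bayes-Optimality

We now compete with the true optimum, assuming no coverage. For a base prior $w$, define the optimistic prior
$$w_\lambda(d\theta)\ \propto\ \exp\big(\lambda J^\star(\theta)/T\big)\,w(d\theta).\tag{6}$$

**Theorem 3.** *Suppose Assumption 1 holds, and let $\Lambda$ be a finite number with*
$$\Lambda\ \ge\ 2-\log w\big\{\theta:\varepsilon_\theta\le1/(N+T^2)\big\}.$$
*Put $\bar B=B+\sigma^2\log(eT)$ and use the prior $w_\lambda$ with $\lambda=\sqrt{T\Lambda/\bar B}$. Under any data collection, including $N=0$,*
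$$\mathbb E\big[J^\star-J^{\rm Bayes}\big]\le6\sqrt{T\bar B\Lambda}.$$

For a finite class containing the truth, take $w$ uniform and $\Lambda=2+\log|\Theta|$. One prior then serves for every $N$ and every data distribution.

If the data distribution were known, the minimax theorem would supply a least favourable prior, with some Bayes-optimal policy that is minimax. No prior has that property for all data distributions.

**Theorem 4.** *Let $B$ be a positive multiple of $4$ with $B\le T/4$. There is a class of at most $T^6$ one-state MDPs, with at most $T^7$ actions, such that:*

1. *One policy, using no data, has regret at most $B$ in every model.*
2. *For every $N\ge B$ and every full-support prior on the class, there are a true model in the class and a data distribution $\mu$ for which*
$$\mathbb E\big[J^\star-J^{\rm Bayes}\big]\ge\sqrt{TB}/64 .$$
3. *For the uniform prior, the bound in part 2 improves to $T/8$.*

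The prior in part 2 may depend on $T$, $B$ and $N$. On this class, Theorems 3 and 4 match up to a factor $O(\log T)$. Taking $B\asymp\sqrt T$ gives the exponent $3/4$.

Theorem 4 is compatible with the asymptotic rate of Fellows et al. (2026), which holds at a fixed horizon when the data identify the model. It shows that minimax optimality fails in general when learning has to continue at deployment.

## 6 Methods

**Answering Question I: certification.** Given $B$, $D$ and $|\Theta|$, the right side of (4) is computable from the offline posterior. It certifies the policy trained on the same data. Computing it requires planning in individual models, but no Bayes-adaptive planning.

**Answering Question II: choosing the prior.** To compete with uncovered policies, reweight the models by (6) before training. The rest of the pipeline is unchanged.

**Approximate planners.** The proofs use optimality only to bound the remaining Bayes regret. If a policy is within $\eta$ of Bayes-optimal after every history, Theorems 1–3 hold with $\eta$ added to $B$ and $B_N$. Near-optimality at time zero alone is not enough for our argument.

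## 7 Example

Theorem 3 also covers continuous classes.

**Corollary 1.** *Let the true MDP have $S$ states, $A$ actions, rewards in $\{0,1\}$ and diameter at most $D$, where $1\le D\le T$. Let $w$ be the product of uniform distributions on the reward-transition simplices, conditioned on diameter at most $2D$. With $\lambda$ chosen as in Theorem 3, and under any data collection,*
$$\mathbb E\big[J^\star-J^{\rm Bayes}\big]=\tilde O\big(D^{1/2}S^{3/2}A^{3/4}T^{3/4}\big),$$
*where $\tilde O$ hides powers of $\log(N+T)$.*

The exact solution of this Bayes-adaptive MDP is therefore near-optimal per step, in every such environment, once the horizon is polynomial in $S$, $A$ and $D$.

## 8 Conclusion

In recoverable MDPs, an ordinary prior lets the Bayes-optimal policy compete with covered policies, up to an exploration cost. An optimistic prior lets it compete with all policies, at a rate $\sqrt{TB}$ that no prior on the class can improve in general.

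These are statistical results about the Bayes rule. They do not make it tractable, and they do not cover small ensembles standing in for the posterior. Our lower bound uses a constructed class, so it remains open whether the exponent $3/4$ can be improved for tabular MDPs.

**Broader impact:** The guarantees should not be applied where a single mistake is irreversible.

# Supplementary Materials

## A Proofs

### A.1 Primer and Notation

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the bound $\mathrm{TV}(P,P')^2\le2\big(1-\int\sqrt{dP\,dP'}\big)$, and the Donsker–Varadhan inequality
$$\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f.\tag{7}$$
We also use discounted telescoping. If nonnegative sequences satisfy $\gamma y_{t+1}\le y_t-x_t+z_t$, then
$$\sum_t\gamma^tx_t\le y_0+\sum_t\gamma^tz_t.\tag{8}$$

Fix the dataset and a deployed policy $\pi$. Given $h_t$, the triple $(a_t,r_t,s_{t+1})$ has two laws.

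- Under the *true* law, with expectation $\mathbb E_t$, the outcome follows $P^\star$.
- Under the *predictive* law, with expectation $\bar{\mathbb E}_t$, it follows $P_\theta$ for $\theta\sim p_t$.

Let $k_t$ be the KL divergence of the true law from the predictive law, and let $\mathcal K=\sum_t\gamma^t\mathbb E[k_t]$. Unadorned expectations are under the truth. Bayes' rule gives, for bounded $f$,
$$\bar{\mathbb E}_t\,\mathbb E_{\theta\sim p_{t+1}}f(\theta,h_{t+1})=\mathbb E_{\theta\sim p_t}\,\mathbb E_{P_\theta}[f(\theta,h_{t+1})\mid h_t].\tag{9}$$

Write $g_\theta=J^\star(\theta)/T\in[0,1]$ and $u_\theta=V^\star_\theta-J^\star(\theta)$. Then $|u_\theta|\le D$ and $\mathbb E\,u_\theta(s_0)=0$. The Bellman equation reads
$$g_\theta+u_\theta(s)=\mathbb E_{P_\theta(s,a)}[r+\gamma u_\theta(s')]+\Delta_\theta(s,a),\tag{10}$$
where $\Delta_\theta(s,a)\in[0,\sigma]$ is the optimality gap of action $a$. Finally, set
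$$\bar g_t=\mathbb E_{p_t}g_\theta,\qquad\bar\Delta_t=\mathbb E_{p_t}\mathbb E_{a\sim\pi(h_t)}\Delta_\theta(s_t,a),\qquad R_t=\mathbb E_{p_t}\big[V^\star_\theta(s_t)-V^\pi_\theta(h_t)\big].$$
The quantity $R_t\ge0$ is the remaining Bayes regret.

### A.2 Proof of Theorem 1

The first lemma bounds the total surprise.

**Lemma 1.** *Let $X_t=\mathrm{KL}(Q\|p_t)$ and $\varepsilon\ge\mathbb E_Q\varepsilon_\theta$, with $X_0$ and $\varepsilon$ finite. Then*
$$\mathbb E_tX_{t+1}\le X_t-k_t+\varepsilon.\tag{11}$$
*Consequently $\mathcal K\le X_0+T\varepsilon$, and so $\mathcal K\le\mathcal L_N$.*

*Proof.* Let $\bar P_t$ be the predictive density of the observed outcome. By Bayes' rule,
$$X_{t+1}-X_t=\mathbb E_{\theta\sim Q}\log\frac{P^\star}{P_\theta}-\log\frac{P^\star}{\bar P_t}.$$
Taking true expectations gives (11). Now apply (8) and minimise over $Q$. ∎

In particular each $k_t$ is almost surely finite, so the true law of each finite history is absolutely continuous with respect to its predictive law. A Bayes-optimal policy therefore has $R_t\le B$ almost surely under the truth.

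The next lemma is the key step. It says that exploration must be paid for by surprise.

**Lemma 2.** *For any policy and any $b>0$,*
$$\sum_t\gamma^t\,\mathbb E\bar\Delta_t\le2b(1+\mathcal K)+\sigma\sum_t\gamma^t\Pr(R_t>b).$$

*Proof.* In each model, regret is the current gap plus discounted future regret. Averaging this identity with (9) gives
$$R_t=\bar\Delta_t+\gamma\,\bar{\mathbb E}_tR_{t+1}.$$

Let $\psi(x)=\log\big(1+\min\{x,b\}/b\big)$ for $x\ge0$. Both $\psi$ and $e^\psi$ are concave and nondecreasing, and $\psi(0)=0$. By (7) and Jensen's inequality,
$$\mathbb E_t\psi(R_{t+1})\le k_t+\psi\big(\bar{\mathbb E}_tR_{t+1}\big).$$

Concavity gives $\gamma\psi(x)\le\psi(\gamma x)$. On $[0,b]$ the slope of $\psi$ is at least $1/(2b)$. Hence
$$\gamma\,\mathbb E_t\psi(R_{t+1})\le k_t+\psi(R_t-\bar\Delta_t)\le k_t+\psi(R_t)-\frac{\bar\Delta_t}{2b}\mathbf 1\{R_t\le b\}.$$

By (8), the steps with $R_t\le b$ contribute at most $2b(\log2+\mathcal K)$. On the other steps, use $\bar\Delta_t\le\sigma$. ∎

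Two more lemmas relate model values to true returns.

**Lemma 3.** *The deployed policy satisfies*
$$J^\pi\ge\sum_t\gamma^t\,\mathbb E\Big[\bar g_t-\bar\Delta_t-\sigma\sqrt{k_t/2}\Big].$$

*Proof.* Let $U_t=\mathbb E_{p_t}u_\theta(s_t)$. Averaging (10) with (9) gives
$$\bar g_t+U_t=\bar{\mathbb E}_t[r_t+\gamma U_{t+1}]+\bar\Delta_t.$$
The bracket lies in an interval of length $\sigma$. By Pinsker's inequality, replacing $\bar{\mathbb E}_t$ with $\mathbb E_t$ costs at most $\sigma\sqrt{k_t/2}$. Multiply by $\gamma^t$, take expectations and sum. The $U_t$ terms telescope to $\mathbb EU_0=0$. ∎

**Lemma 4.** *For every policy $\pi$ and every $\theta\in\Theta$,*
$$J^\star(\theta)\ge J^\pi-\sigma T\,\mathbb E_{\rho_\pi}\mathrm{TV}(P^\star,P_\theta).$$

*Proof.* By (10),
$$g_\theta+u_\theta(s)\ge\mathbb E_{P^\star(s,a)}[r+\gamma u_\theta(s')]-\sigma\,\mathrm{TV}(P^\star(s,a),P_\theta(s,a)).$$
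Take the expected discounted sum along a true trajectory of $\pi$. The $u_\theta$ terms telescope to zero. ∎

*Proof of Theorem 1.* Fix $\beta>0$ and let $M_t=\mathbb E_{p_t}e^{-\beta J^\star(\theta)}$. By (9), $\bar{\mathbb E}_tM_{t+1}=M_t$. Inequality (7) then gives $\mathbb E_t\log M_{t+1}\le\log M_t+k_t$. Jensen's inequality yields
$$-\beta T\,\mathbb E\bar g_t\le\mathbb E\log M_t\le\log M_0+\sum_{i<t}\mathbb Ek_i .$$
Since $\sum_t\gamma^t\sum_{i<t}\mathbb Ek_i\le T\mathcal K$, we obtain
$$\sum_t\gamma^t\mathbb E\bar g_t\ge-(\log M_0+\mathcal K)/\beta .$$
Optimising over $\beta$ bounds this sum below by $\mathcal J_N(\mathcal K)$. By Cauchy–Schwarz, $\sum_t\gamma^t\mathbb E\sqrt{k_t}\le\sqrt{T\mathcal K}$.

Lemmas 1–3 now show that, for all $\ell\ge\mathcal L_N$ and $b>0$,
$$J^{\rm Bayes}\ge\mathcal J_N(\ell)-2b(1+\ell)-\sigma\sqrt{T\ell/2}-\sigma\sum_t\gamma^t\Pr(R_t>b).\tag{12}$$
Taking $\ell=\mathcal L_N$ and $b=B$ proves (2).

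For (3), Lemma 4, Pinsker's inequality and the AM–GM inequality give
$$\beta\big(J^\pi-J^\star(\theta)\big)\le\beta\sigma T\sqrt{I_\pi(\theta)/2}\le\frac{I_\pi(\theta)}{\iota}+\frac{\beta^2\sigma^2T^2\iota}{8}.$$
Hence $J^\pi-\mathcal J_N(\mathcal L_N)\le(1+\mathcal L_N)/\beta+\beta\sigma^2T^2\iota/8$. Optimise over $\beta$. ∎

### A.3 Proof of Theorem 2

Let $Z_t(\theta)$ be the likelihood ratio of $\theta$ to the truth $\theta^\star$, on the offline data and the first $t$ deployment steps. It is a nonnegative supermartingale with mean at most one.

**(a)** We have $1/p_0(\theta^\star)=\sum_\theta Z_0(\theta)$. By Markov's inequality, this is at most $e^\Lambda$ with probability at least $1-\delta$. On that event $\mathcal L_N\le\Lambda$, and (12) with $b=B$ gives (4).

**(b)** By independence, $\mathbb E\sqrt{Z_0(\theta)}=(1-\mathsf H^2(\theta))^N$. So with probability at least $1-\delta$,
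$$\sum_\theta\sqrt{Z_0(\theta)}\,e^{N\mathsf H^2(\theta)}\le e^\Lambda.\tag{13}$$
Fix a dataset satisfying (13) and $\mathcal L_N\le\Lambda$. Because the prior is uniform,
$$p_t(\theta)\le\min\{1,Z_t(\theta)\}\le\sqrt{Z_t(\theta)}.\tag{14}$$

For any $\pi$, Lemma 4 gives
$$\beta\big(J^\pi-J^\star(\theta)\big)\le\beta\sigma T\sqrt{2C_\pi\mathsf H^2(\theta)}\le N\mathsf H^2(\theta)+\frac{\beta^2\sigma^2T^2C_\pi}{2N}.$$
Combining this with (13) and (14),
$$J^\pi-\mathcal J_N(\Lambda)\le\inf_{\beta>0}\Big\{\frac{2\Lambda}\beta+\frac{\beta\sigma^2T^2C_\pi}{2N}\Big\}=2\sigma T\sqrt{C_\pi\Lambda/N}.$$

It remains to localise the exploration cost. The process $\sqrt{Z_t(\theta)}$ is also a supermartingale. Conditionally on the dataset, (13) and (14) therefore give
$$\mathbb E\,p_t(\Theta\setminus\Theta_N)\le\sum_{\theta\notin\Theta_N}\sqrt{Z_0(\theta)}\le T^{-2}.$$
So $p_t(\Theta\setminus\Theta_N)\le1/T$ with probability at least $1-1/T$.

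On that event, compare the Bayes-optimal continuation with policies that approach optimality for $p_t(\cdot\mid\Theta_N)$. Their regret in any other model is at most $T$, so $R_t\le B(\Theta_N)+1=B_N$. With $b=B_N$, the last term of (12) is thus at most $\sigma$ in magnitude. This proves (5). ∎

### A.4 Proof of Theorem 3

Regret never exceeds $T$, so we may assume $\bar B\Lambda\le T$. Then $2\le\Lambda\le\lambda\le T$. In this proof, expectations include the offline data.

Let $\varepsilon=1/(N+T^2)$, let $Q$ be $w$ conditioned on $\{\varepsilon_\theta\le\varepsilon\}$, and put $g_Q=\mathbb E_Qg_\theta$. Lemma 4 and Pinsker's inequality give
$$J^\star\le Tg_Q+\sigma.\tag{15}$$

**Step 1: the posterior is optimistic while it is far from the truth.** Let $p_t$ and $\tilde p_t$ be the posteriors from $w_\lambda$ and $w$, given the same observations. Put $X_t=\mathrm{KL}(Q\|p_t)$ and $Y_t=\mathrm{KL}(Q\|\tilde p_t)$.

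The calculation in Lemma 1 applies to offline updates too. Hence $\mathbb EY_t\le\Lambda-2+(N+t)\varepsilon$, which gives
$$\mathbb EY_0\le\Lambda-1,\qquad\sum_t\gamma^t\,\mathbb E[1+Y_t]\le T\Lambda.\tag{16}$$

Since $p_t\propto e^{\lambda g_\theta}\tilde p_t$, we have $\log\mathbb E_{\tilde p_t}e^{\lambda g_\theta}=\lambda\bar g_t-\mathrm{KL}(p_t\|\tilde p_t)\le\lambda\bar g_t$. Therefore
$$X_t-Y_t=\log\mathbb E_{\tilde p_t}e^{\lambda g_\theta}-\lambda g_Q\le\lambda(\bar g_t-g_Q).\tag{17}$$
In particular $\mathbb EX_0\le\Lambda-1+\lambda$.

**Step 2: exploration.** Lemma 1 gives $\mathbb E\mathcal K\le\Lambda+\lambda$. By Lemma 2 with $b=B$,
$$\sum_t\gamma^t\,\mathbb E\bar\Delta_t\le2B(1+\Lambda+\lambda)\le5B\lambda.\tag{18}$$

**Step 3: optimism pays for prediction error.** The AM–GM inequality gives
$$\sigma\sqrt{k_t/2}\le\frac{1+X_t}{\lambda}+\frac{\lambda\sigma^2k_t}{8(1+X_t)}.$$
Combining this with (17) cancels $X_t/\lambda$:
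$$g_Q-\bar g_t+\sigma\sqrt{k_t/2}\le\frac{1+Y_t}{\lambda}+\frac{\lambda\sigma^2k_t}{8(1+X_t)}.\tag{19}$$

By (11) and concavity of the logarithm,
$$\mathbb E_t\log(1+X_{t+1})\le\log(1+X_t)-\frac{k_t}{1+X_t}+\varepsilon.$$
Applying (8) and Jensen's inequality,
$$\sum_t\gamma^t\,\mathbb E\frac{k_t}{1+X_t}\le\log(\Lambda+\lambda)+1\le2\log(eT).\tag{20}$$

**Step 4: conclusion.** Insert (15), (16) and (18)–(20) into Lemma 3:
$$\mathbb E[J^\star-J^{\rm Bayes}]\le\frac{T\Lambda}{\lambda}+5B\lambda+\frac{\lambda\sigma^2\log(eT)}4+\sigma.$$
The first term equals $\lambda\bar B$, and the others sum to at most $5\lambda\bar B$. The total is at most $6\lambda\bar B=6\sqrt{T\bar B\Lambda}$. ∎

### A.5 Proof of Theorem 4

The models form levels of increasing value. A prior that does not rise steeply with the level makes the policy settle too early. A prior that does rise steeply makes it search every level in turn.

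**The class.** Put $K=B/4$, $m=\lfloor\frac12\sqrt{T/K}\rfloor$ and $L=\lceil T^5\rceil$. Since $K\le T/16$,
$$m\ge2,\qquad m\ge\tfrac13\sqrt{T/K},\qquad m^2\le T/4,\qquad mK\le T/8.$$
A model is a triple $(j,k,c)\in[m]\times[K]\times[L]$, giving its level, its best arm and a label. Thus $|\Theta|\le T^6$. Let $v_j=\frac12+\frac{j}{2m}$. There are two kinds of action.

- *Arm $(j,k)$.* In model $(j',k',c')$ it pays $v_j$ if $j<j'$ or $(j,k)=(j',k')$. Otherwise it pays $0$.
- *Test $F$*, for certain sets $F\subseteq\Theta$. It pays $0$ with probability $1-1/B$. Otherwise it pays $1/4$ if $\theta\in F$, and $z(\theta)$ if $\theta\notin F$. Here $z:\Theta\to(0,1/4)$ is injective.

Write $G_{jk}=\{(j,k,c):c\in[L]\}$, and let $F_c$ be the set of models with label $c$. The available tests are $\varnothing$, all sets $G_{jk}\cup\{\theta\}$, and all sets $F_c$. There are at most $T^7$ actions in total.

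In model $(j,k,c)$, the optimal action is arm $(j,k)$ and the optimal return is $v_jT$. Repeating test $\varnothing$ identifies the model after $B$ steps on average. Playing optimally from then on proves part 1.

**The data.** Suppose $\mu$ is concentrated on a test $F$ containing the truth. Since $N\ge B$, the reward $1/4$ appears with probability at least $1-1/e>1/2$. On that event, $p_0=w(\cdot\mid F)$. Regret is nonnegative, so it suffices to prove twice the claimed bounds for this belief.

**Case 1.** *Some $G_{jk}$ and some $\theta'$ of level above $j$ satisfy $w(\theta')<w(G_{jk})/(2mT)$.*

Take $F=G_{jk}\cup\{\theta'\}$, and let $\theta'$ be the truth. Its posterior weight is $\eta<1/(2mT)$.

Playing arm $(j,k)$ forever earns $v_jT$ in every model of $F$. In the models of $G_{jk}$, any other action loses at least $1/(2m)$ in expectation. Starting with another action therefore has Bayes value at most
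$$v_jT-\frac1{2m}+\eta T<v_jT.$$
So the policy plays arm $(j,k)$. This leaves its belief unchanged, and it plays that arm forever. Its true regret is at least $T/(2m)\ge\sqrt{TK}$.

The uniform prior falls in this case with $j=1$ and $\theta'$ of level $m$, because $L>2mT$. The regret is then $(v_m-v_1)T\ge T/4$. This proves part 3.

**Case 2.** *Every $G_{jk}$ and every $\theta'$ of level above $j$ satisfy $w(G_{jk})\le2mT\,w(\theta')$.*

The average over labels $c$ of $\sum_{j,k}w(j,k,c)/w(G_{jk})$ is $mK/L$. Choose a label for which this sum is at most the average. For that label,
$$w(j,k,c)\le\frac{2m^2KT}{L}\,w(j',k',c)\qquad\text{whenever }j<j'.\tag{21}$$
Take $F=F_c$, and let $(1,1,c)$ be the truth.

Consider any belief obtained by conditioning $w$ on a subset of $F_c$ whose highest level is $j\ge2$. Call arm $(j,k)$ a *candidate* if $(j,k,c)$ belongs to this subset. We claim that every Bayes-optimal action is a candidate.

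By (21), the posterior weight of the levels below $j$ is
$$\eta\le\frac{2m^3K^2T}{L}<\frac1{4mT},$$
where we used $8m^2(mK)^2T^2\le T^5/32<L$.

Let $V$ be the optimal Bayes value of this belief. One available policy tries the candidates in turn and keeps the first that pays. Hence
$$v_jT\ge V\ge(1-\eta)\gamma^{K-1}v_jT\ge v_jT-K.$$
In particular,
$$(1-\gamma)V\ge v_j-\frac1{8m}>\frac12.\tag{22}$$
We now bound the value of starting with each other action.

- *A test.* A zero reward has the same probability in every model, so it leaves the belief unchanged. After any other reward, the value is at most $v_jT\le V+K$. The total is at most $\gamma V+(K+\frac14)/B\le\gamma V+\frac5{16}$.

- *A non-candidate arm of level at least $j$.* It pays $0$ in every surviving model, so its value is $\gamma V$.

- *An arm of level below $j$.* Its reward is at most $v_{j-1}$, and it fails to pay with probability at most $\eta$. Since rewards are nonnegative, the probability that it pays times the optimal value after it pays is at most $V$. The total is at most $v_{j-1}+\gamma V+\eta T<\gamma V+v_j-\frac1{4m}$.

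By (22), each of these values is strictly below $V$. This proves the claim.

In the true model, a candidate of level at least $2$ pays $0$. That observation eliminates exactly one surviving model, and the claim applies again. The policy therefore earns nothing during its first $(m-1)K$ steps. Throughout these steps $\gamma^t\ge1-mK/T\ge3/4$, so the regret is at least
$$\frac12\cdot\frac34\,(m-1)K\ge\frac{3mK}{16}\ge\frac{\sqrt{TK}}{16}.$$

In both cases the regret is at least $\sqrt{TK}/16=\sqrt{TB}/32$, which proves part 2. ∎

### A.6 Proof of Corollary 1

In an MDP of diameter at most $2D$, both the optimal discounted value and the optimal average-reward bias have span at most $2D$. So Assumption 1 holds with span $2D$. Also $V^\star_\theta\le T\bar r_\theta+2D$, where $\bar r_\theta$ is the optimal average reward.

**The cost of learning.** Theorem 2 of Jaksch et al. (2010) states that UCRL2, run with confidence parameter $\delta$ from any state of an MDP of diameter $D'$, satisfies
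$$t\,\bar r_\theta-\sum_{i<t}r_i\le34\,D'S\sqrt{At\log(t/\delta)}$$
with probability at least $1-\delta$, for any $t>1$. Take $\delta=1/T$ and average over $t\ge1$ with weights $(1-\gamma)\gamma^{t-1}$. This bounds the discounted regret, and shows that we may take $B=O(DS\sqrt{AT\log T})$.

**The prior mass.** Let $\xi=1/(2(N+T^2))$. Consider the kernels with $P_\theta(s,a)\ge(1-\xi)P^\star(s,a)$ for all $(s,a)$. They satisfy $\varepsilon_\theta\le-\log(1-\xi)\le2\xi$.

They also have diameter at most $2D$. To see this, fix a target state and follow a true shortest-path policy towards it. The true hitting-time function lies in $[0,D]$. Under $P_\theta$, it decreases in expectation by at least $1-\xi D\ge1/2$ per step until the target is reached.

Before conditioning, these kernels have prior mass $\xi^{(2S-1)SA}$, and conditioning on the diameter only increases it. We may therefore take $\Lambda=O(S^2A\log(N+T))$.

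If $D\le\sqrt T$, then $\bar B=\tilde O(DS\sqrt{AT})$ and Theorem 3 gives the result. If $D>\sqrt T$, the stated bound exceeds $T$ and holds trivially. ∎
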